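# Exact limits of continuous methods for variational inequality and demicontractive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many inertial and viscosity schemes converge strongly to a common solution of a monotone variational inequality and a fixed point problem for a $\sigma$-demicontractive mapping $T$. We determine what such schemes can guarantee after finitely many steps. In an infinite-dimensional real Hilbert space, consider deterministic methods whose updates depend continuously on the observed values of $T$, as long as no exact fixed point is met. Suppose that a solution has norm at most $R$ and that the method returns $k$ points. Over Lipschitz mappings with unrestricted Lipschitz constant, the optimal worst-case bound for the smallest of the $k$ residuals $\|z-Tz\|$ is exactly
$$\frac{2R}{(1-\sigma)\sqrt k},$$
whatever finite number $N\ge k$ of evaluations is allowed. The first $k$ Mann iterates attain this bound, and the order $k^{-1/2}$ remains optimal for every fixed Lipschitz constant of $I-T$. No such method has a last-iterate residual rate, even with a constant depending on $T$. Lipschitz pseudomonotone equations behave differently. For them, no single-output method that is continuous also at zero operator values has a uniform rate, but a method with normalized steps has one.

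**Keywords** Demicontractive mapping · Variational inequality · Extragradient · Last iterate · Topological complexity · Hilbert spaces

**Mathematics Subject Classification** 47H09 · 47J20 · 47J25 · 65Y20

## 1 Introduction

This paper concerns the accuracy that iterative methods can guarantee for the following problem. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $A:H\to H$ be monotone and Lipschitz continuous, and let $T:H\to H$ be $\sigma$-demicontractive. One has to
$$\text{find}\quad x\in\Gamma:=VI(C,A)\cap \operatorname{Fix}(T),\tag{1.1}$$
where $VI(C,A)$ is the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Each half of (1.1) has a classical method.

1. For the fixed point problem, Hicks and Kubicek [10] and Măruşter [17] used the Mann iteration
$$x_{n+1}=(1-\beta)x_n+\beta Tx_n.\tag{1.2}$$
2. For the variational inequality, Korpelevich [13] introduced the extragradient method
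$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{1.3}$$
Censor, Gibali and Reich [4] replaced its second projection by a projection onto a half-space $T_n$.

Strongly convergent combinations were given by Maingé [16] and by Thong and Hieu [24]. Our starting point is the scheme of Nwawuru, Echezona and Okeke [21]:
$$\begin{cases}
w_n=\alpha_nx_0+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_nAw_n),\qquad z_n=P_{T_n}(w_n-\lambda_nAy_n),\\
x_{n+1}=\tau_nf(w_n)+(1-\tau_n)\big(\beta_nz_n+(1-\beta_n)Tz_n\big),
\end{cases}\tag{1.4}$$
where $f$ is a contraction. That paper emphasizes both the generality of demicontractive mappings and the speed gained from the extra terms in $w_n$, but it proves no rate. We ask whether any scheme of this kind can have one.

For narrower classes much is known. If $T$ is nonexpansive and a fixed point lies within distance $R$ of $x_0$, Halpern's iteration satisfies $\|x_n-Tx_n\|\le2R/(n+1)$ [15]. This bound is optimal [22], and derivative information does not improve its order [11]. For monotone operators, the last iterate of (1.3) has residual $O(n^{-1/2})$ [2, 8], and anchoring gives $O(n^{-1})$ for equations [25]. For demicontractive mappings, and for generalized monotone operators [6], the standard estimates bound only the *smallest* of the first $n$ residuals, by $O(n^{-1/2})$.

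**Remark 1.1** Strong convergence theorems concern the last iterate, whereas these estimates concern the best one. Ordinary oracle lower bounds cannot separate the two, since selecting the best evaluated point costs no further evaluation. A separation is known for a particular family of learning algorithms in games [1]. To treat all schemes such as (1.4) at once, we use a feature they share: on suitable instances, their updates are continuous functions of the values of $T$.

Our contributions are as follows. In (a)–(e), $H$ is infinite-dimensional.

(a) We find the exact optimal residual of continuous methods with $k$ outputs when the Lipschitz constant is unrestricted, and its order when that constant is fixed (Theorem 4.5). Extra evaluations do not help. The monotone part of (1.1) can be solved at the same $k$ points to any prescribed residual (Theorem 4.1).

(b) When continuous steps are combined with binary decisions, each decision improves this exact bound by a factor of $\sqrt2$ (Corollary 4.6).

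(c) For every continuous iteration and every proposed rate, a single demicontractive mapping violates that rate infinitely often (Theorem 4.7). This applies to (1.4).

(d) Every accurate deterministic method with a bounded number of evaluations, continuous or not, returns many separated points on arbitrarily close problems (Theorem 4.8).

(e) For Lipschitz pseudomonotone equations, everywhere continuous methods with one output have no uniform rate, while normalized steps give one (Theorems 4.9 and 4.10).

(f) In $\mathbb R^d$, with a fixed Lipschitz constant, the optimal residual of everywhere continuous methods with $N$ evaluations and one output has order $N^{-1/d}$ (Theorem 4.9).

The closest earlier work we know is on topological complexity, Smale's count of the branchings that an algorithm needs [23]. Novak and Woźniakowski [20] and Hertling [9] studied it for zeros of functions of one variable, and [20] shows that the admissible operations and the error criterion both matter. We hide orthogonal directions from the method as in Nemirovsky and Yudin [18], using flat pieces as in Carmon et al. [3]. Sperner-type and Poincaré–Miranda arguments were used to bound list sizes in replicable learning in [5, 7]. Normalized steps are classical in quasiconvex minimization [19], and our inner loop followed by a relaxation is in the spirit of Konnov [12].

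Section 2 contains definitions and tools, and Section 3 states two algorithms. The upper and lower bounds are proved in Section 4. Sections 5 and 6 give illustrations and a conclusion.

## 2 Preliminaries

We write $s_+=\max\{s,0\}$ and $B_R=\{x\in H:\|x\|\le R\}$, where $R>0$.

**Definition 2.1** An operator $A:H\to H$ is

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
3. *demiclosed at zero* if $x_n\rightharpoonup x$ and $Ax_n\to0$ imply $Ax=0$.

For $\sigma\in[0,1)$, a mapping $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is *$\sigma$-demicontractive* if $\|Tx-p\|^2\le\|x-p\|^2+\sigma\|x-Tx\|^2$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$.

Throughout, $F=I-T$ and $\kappa=(1-\sigma)/2$. Demicontractivity then reads
$$\langle Fx,x-p\rangle\ge\kappa\|Fx\|^2\qquad\text{whenever }Fp=0.\tag{2.1}$$

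**Definition 2.2** For $0<L<\infty$, let $\mathcal D(\sigma,L,R)$ be the class of $L$-Lipschitz operators $F:H\to H$ that satisfy (2.1), are demiclosed at zero, and have a zero in $B_R$. Let $\mathcal D(\sigma,\infty,R)$ be the union of these classes. Let $\mathcal P(L,R)$ be the class of $L$-Lipschitz pseudomonotone operators with a zero in $B_R$.

**Definition 2.3** A *method* with $N\ge1$ evaluations and $k$ outputs, on a given class of operators, consists of maps $\Phi_0,\dots,\Phi_N$. On an operator $F$ it computes
$$x_n=\Phi_n(g_0,\dots,g_{n-1}),\qquad g_n=Fx_n\qquad(0\le n<N),$$
and returns $(z_1,\dots,z_k)=\Phi_N(g_0,\dots,g_{N-1})$. We call the $g_n$ *answers*. The domain of $\Phi_n$ is the set of tuples of answers that occur for members of the class. The method is

1. *continuous* if each $\Phi_n$ is norm continuous on those tuples in its domain that have no zero entry;
2. *everywhere continuous* if each $\Phi_n$ is norm continuous on its whole domain.

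An *iteration* is an infinite sequence of such maps, producing $x_0,x_1,\dots$.

The maps may depend on $\sigma,L,R$ and on the entire history. No span or computability condition is imposed. A continuous method may stop when $g_n=0$ and may otherwise divide by $\|g_n\|$.

**Example 2.4** Take $A=0$ and $C=H$, so that $\Gamma=\operatorname{Fix}(T)$. In (1.4) we get $y_n=z_n=w_n$, whatever the stepsize rule. The recursion is everywhere continuous for prescribed parameter sequences. It is also everywhere continuous under the rule $\theta_n=\min\{\theta,e_n/\|x_n-x_{n-1}\|\}$ used in [21], where $e_n>0$. We can count its iterates among the evaluation points by evaluating $F$ there too. The Mann, Ishikawa and Halpern iterations with prescribed parameters are further examples.

Our lower bounds for $\mathcal D(\sigma,L,R)$ are therefore lower bounds for (1.1), already with $A=0$ and $C=H$.

If $A$ is $L_A$-Lipschitz, with $L_A>0$, put
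$$Sx=P_C\Big(x-\frac{Ax}{2L_A}\Big),\qquad \operatorname{res}(x)=\|x-Sx\|.$$
Then $\operatorname{Fix}(S)=VI(C,A)$, the map $S$ is $\frac32$-Lipschitz, and $\operatorname{res}$ is $\frac52$-Lipschitz. For $x\in C$, the projection inequality gives $\langle Ax,x-Sx\rangle\ge2L_A\operatorname{res}(x)^2$. Hence
$$\langle A(Sx),x-Sx\rangle\ge L_A\operatorname{res}(x)^2\qquad(x\in C).\tag{2.2}$$

**Lemma 2.5** (the extragradient estimate [13]) *Let $A$ be $L_A$-Lipschitz, $\lambda>0$, $v\in H$, $y=P_C(v-\lambda Av)$ and $v^+=P_C(v-\lambda Ay)$. For every $q\in C$,*
$$\|v^+-q\|^2\le\|v-q\|^2-2\lambda\langle Ay,y-q\rangle-(1-\lambda^2L_A^2)\|v-y\|^2.$$

**Lemma 2.6** *Let $\psi_1,\dots,\psi_{k+1}:[0,1]^k\to[0,\infty)$ be continuous, with everywhere positive sum. Suppose that, for each $i\le k$, we have $\psi_i=0$ on $\{t_i=1\}$ and $\psi_{i+1}=0$ on $\{t_i=0\}$. Then all the $\psi_i$ are positive at some common point.*

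*Proof* The Poincaré–Miranda theorem [14] says that $k$ continuous functions on the cube have a common zero if the $i$-th is nonnegative on $\{t_i=0\}$ and nonpositive on $\{t_i=1\}$. Apply it to $\psi_i-\psi_{i+1}$. At the common zero all $\psi_i$ are equal, hence positive. □

**Lemma 2.7** *Let $\dim H=\infty$, let $K\subset H$ be compact, and let $\gamma>0$. Given finitely many vectors, there is a unit vector $u$ orthogonal to them with $|\langle u,x\rangle|\le\gamma$ on $K$.*

*Proof* Choose $u$ orthogonal also to a finite $\gamma$-net of $K$. □

## 3 The proposed algorithms

The first algorithm treats (1.1). It is made of classical steps and will turn out to be exactly optimal.

**Assumption 3.1** The operator $A$ is monotone and $L_A$-Lipschitz, $T$ is $\sigma$-demicontractive, and there is $p\in\Gamma\cap B_R$.

**Algorithm 3.2** *Extragradient–Mann method with $k$ outputs.*

**Step 0.** Choose integers $k,m\ge1$. Set $\lambda=1/(2L_A)$, $x_1=0$ and $j=1$.

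**Step 1.** Set $v_0=x_j$. For $0\le i<m$, compute
$$y_i=P_C(v_i-\lambda Av_i),\qquad v_{i+1}=P_C(v_i-\lambda Ay_i).$$

**Step 2.** Set
$$z_j=\frac1m\sum_{i<m}v_i,\qquad x_{j+1}=(1-\kappa)z_j+\kappa Tz_j.$$
If $j=k$, return $z_1,\dots,z_k$. Otherwise increase $j$ and go to Step 1.

The second algorithm treats pseudomonotone variational inequalities and has one output.

**Assumption 3.3** The operator $A$ is pseudomonotone and $L_A$-Lipschitz on $H$. A point $x_0\in C$ is given, and there is $p\in VI(C,A)$ with $\|x_0-p\|\le R$.

**Algorithm 3.4** *Normalized relaxation method.*

**Step 0.** Choose an integer $m\ge1$. Set $K=m^2$, $M=m^4$ and $\tau=R/m^3$.

**Step 1.** For $j=0,\dots,M-1$, set $v_0=x_j$ and compute
$$v_{i+1}=P_C\Big(v_i-\tau\frac{Av_i}{\|Av_i\|}\Big)\quad(0\le i<K),\qquad x_{j+1}=\frac{x_j+v_K}2.$$
If some $Av_i$ is zero, return $v_i$ at once.

**Step 2.** Return $z=\frac1M\sum_{j<M}x_j$.

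**Remark 3.5** Algorithm 3.2 is everywhere continuous. For $A=0$ and $C=H$ it returns the first $k$ iterates of (1.2) with $\beta=\kappa$. Algorithm 3.4 makes at most $m^6$ evaluations. It is continuous, but in general not everywhere continuous.

## 4 Convergence analysis

### 4.1 The upper bound

**Theorem 4.1** *Under Assumption 3.1, the outputs of Algorithm 3.2 satisfy*
$$\min_{j\le k}\|z_j-Tz_j\|\le\frac{R}{\kappa\sqrt k},\qquad\max_{j\le k}\operatorname{res}(z_j)\le\frac{7R}{\sqrt m}.$$

*Proof* Since $\langle Ay_i,y_i-p\rangle\ge0$, Lemma 2.5 gives
$$\|v_{i+1}-p\|^2\le\|v_i-p\|^2-\tfrac34\|v_i-y_i\|^2.\tag{4.1}$$
Thus $\|z_j-p\|\le\|x_j-p\|$, and (2.1) yields
$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2-\kappa^2\|Fz_j\|^2.$$
Summation proves the first bound. It also follows that all $x_j$ and $v_i$ lie within distance $R$ of $p$.

Fix $j$, and put $\bar y=\frac1m\sum_{i<m}y_i$ and $q=S\bar y$. As $y_i=Sv_i$, we have $\|q-p\|\le9R/4$. Summing Lemma 2.5 and using monotonicity and (2.2), we obtain
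$$m\operatorname{res}(\bar y)^2\le2\lambda m\langle Aq,\bar y-q\rangle\le\|x_j-q\|^2\le(13R/4)^2.$$
By (4.1), $\|z_j-\bar y\|\le2R/\sqrt{3m}$. Hence $\operatorname{res}(z_j)\le(13/4+5/\sqrt3)R/\sqrt m\le7R/\sqrt m$. □

### 4.2 A family of demicontractive mappings

In Sections 4.2 and 4.3, $H$ is infinite-dimensional.

We divide $H$ into $k+1$ chambers, separated by walls on which the residual is large. A parameter $t_i\in[0,1]$ controls the $i$-th chamber. When $t_i=1$, that chamber contains no point of small residual. When $t_i=0$, the method cannot find the direction leading to the later chambers. A small additional term keeps all answers nonzero without revealing that direction.

Fix $k,N\ge1$ and $0<L<\infty$, and put
$$h=\frac{R}{(\kappa+4/L)\sqrt k},\qquad\omega=\frac{3h}{2L}.\tag{4.2}$$
Since $\kappa h+2.6\,\omega=(\kappa+3.9/L)h$, we can choose $0<\gamma\le\omega/100$ with
$$k(\kappa h+2.6\,\omega)^2+4(k+1)N\gamma^2\le R^2.\tag{4.3}$$

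Consider an ordered orthonormal system $\mathcal V$ consisting of $k+1$ blocks:
$$(u_{1,1},\dots,u_{1,N},e_1),\ \dots,\ (u_{k,1},\dots,u_{k,N},e_k),\ (u_{k+1,1},\dots,u_{k+1,N}).$$
Assign the level $p_v=2\gamma$ to each $v=u_{i,n}$, and the level $p_v=\kappa h+2.6\,\omega$ to each $v=e_i$. Let $\operatorname{Pre}(v)$ consist of the vectors before $v$ in its own block, together with the vectors $e_j$ of all earlier blocks.

Define
$$\chi(s)=\min\Big\{1,\frac{(s-\gamma)_+}{\omega}\Big\},\qquad s^*=\gamma+\omega,\qquad\varphi(s)=\min\Big\{\frac\pi2,\frac{(s-s^*)_+}{\omega}\Big\}.$$
For $x\in H$ write $s_i=\langle e_i,x\rangle$. For $t\in[0,1]^k$, set
$$c_i(x)=\cos\varphi(s_i)\prod_{j<i}\sin\varphi(s_j),\qquad a_i(x)=c_i(x)\max\{t_i,\chi(s_i)\},$$
$$m_v(x)=\min\{1,(p_v-\langle v,x\rangle)_+\}\prod_{v'\in\operatorname{Pre}(v)}\chi(\langle v',x\rangle),$$
and
$$F_tx=-h\sum_{i=1}^ka_i(x)e_i-\eta\sum_{v\in\mathcal V}m_v(x)v.\tag{4.4}$$
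Here $0<\eta\le\min\{1,\omega/100\}$ is chosen so small that the last term is $(L/20)$-Lipschitz. Each $m_v$ is a fixed bounded Lipschitz function of the coordinates, so $\eta$ can be fixed before $\mathcal V$ is chosen.

A *truncation* of $F_t$ retains only its components along an initial segment of $\mathcal V$. The coefficient of $v$ involves no vector later than $v$. A truncation is therefore defined as soon as its initial segment has been chosen.

**Lemma 4.2** *Each $F_t$, and each of its truncations, belongs to $\mathcal D(\sigma,L,R)$.*

*Proof* Write the operator as $F=-\sum_vf_vv$, summing over the retained vectors. We first check that
$$0\le\kappa f_v(x)\le(p_v-\langle v,x\rangle)_+.\tag{4.5}$$
If $v=e_i$ and $a_i(x)>0$, then $s_i<\gamma+(1+\pi/2)\omega\le2.59\,\omega$. Therefore
$$p_v-s_i\ge\kappa h+\omega/100\ge\kappa(h+\eta)\ge\kappa f_v(x).$$
In every other case $f_v(x)=\eta m_v(x)$, and (4.5) is immediate.

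Let $Z$ be the set of $x$ with $\langle v,x\rangle\ge p_v$ for all retained $v$. By (4.5), $F$ vanishes on $Z$. If $x\notin Z$, let $v$ be the first vector with $\langle v,x\rangle<p_v$. All earlier coordinates exceed $\gamma$, so $m_v(x)>0$ and $Fx\ne0$. Thus $Z$ is the zero set.

By (4.3), $\sum_vp_vv\in Z\cap B_R$. For every $q\in Z$, (4.5) gives
$$\langle Fx,x-q\rangle\ge\sum_vf_v(x)\big(p_v-\langle v,x\rangle\big)\ge\kappa\|Fx\|^2.$$
The operator is a continuous function of finitely many coordinates, so it is demiclosed at zero.

It remains to bound the Lipschitz constant. Truncations are orthogonal projections of $F_t$, so it suffices to treat $F_t$. The numbers $c_1,\dots,c_k$ are the first $k$ coordinates of the spherical parametrization of the unit sphere of $\mathbb R^{k+1}$, with angles $\varphi(s_j)$. The partial derivatives of that parametrization are orthogonal and have norm at most one. Hence $c=(c_i)$ is a $(1/\omega)$-Lipschitz function of $s=(s_i)$.

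The map $a=(a_i)$ is Lipschitz in $s$ and smooth off finitely many hyperplanes. Consider a point off these hyperplanes. If all $s_j>s^*$, then $a=c$ nearby. Otherwise let $i$ be the first index with $s_i<s^*$. Nearby, $c$ depends only on $s_1,\dots,s_{i-1}$, and
$$a=\big(c_1,\dots,c_{i-1},\,c_i\max\{t_i,\chi(s_i)\},\,0,\dots,0\big).$$
Consequently
$$\|da\|\le\frac{\|(ds_1,\dots,ds_{i-1})\|+|ds_i|}{\omega}\le\frac{\sqrt2}{\omega}\|ds\|.$$
The Lipschitz constant of $F_t$ is thus at most $(2\sqrt2/3+1/20)L<L$. □

The chambers are the pairwise disjoint open sets
$$\Omega_i=\{x:\ s_j>s^*\text{ for }j<i,\ \ s_i<s^*\}\quad(i\le k),\qquad\Omega_{k+1}=\{x:\ s_j>s^*\text{ for all }j\}.$$

**Lemma 4.3** *We have $\|F_tx\|\ge h$ if $x$ lies in no chamber. The same holds if $x\in\Omega_i$ with $i\le k$ and $t_i=1$. Moreover,*
$$\sup_x\|F_tx-F_{t'}x\|\le h\|t-t'\|_\infty.$$

*Proof* In either case, let $i$ be the first index with $s_i\le s^*$. Then $s_i=s^*$ or $t_i=1$, so $a_j=c_j$ for all $j\le i$. Since $\varphi(s_i)=0$, we have $\sum_{j\le i}c_j^2=1$. All $a_j$ and $m_v$ are nonnegative, so $\|F_tx\|\ge h$. The last assertion follows from $\sum_jc_j^2\le1$. □

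**Lemma 4.4** *Consider a method on $\mathcal D(\sigma,L,R)$ with $N$ evaluations and finitely many outputs. Suppose either that the method is continuous and $Q=[0,1]^k$, or that the method is arbitrary and $Q\subset[0,1]^k$ is finite. Then $\mathcal V$ can be chosen so that the runs on $F_t$, $t\in Q$, have the following properties.*

1. *All answers are nonzero, and the outputs depend continuously on $t\in Q$.*
2. *If $t_i=0$, every output $z$ satisfies $\langle e_i,z\rangle\le\gamma$. In particular, $z\notin\Omega_{i+1}$.*

*Proof* We choose the blocks in order. Put $Q_i=\{t\in Q:t_i=0\}$ for $i\le k$, and $Q_{k+1}=Q$. These sets are compact. Suppose the blocks before the $i$-th have been chosen. Let $F_t^{i,n}$ be the truncation retaining those blocks and $u_{i,1},\dots,u_{i,n}$. By Lemma 4.2, the method can be run on it.

We choose $u_{i,1},\dots,u_{i,n}$ inductively so that, in the runs on $F_t^{i,n}$ with $t\in Q_i$, the points $x_0(t),\dots,x_n(t)$ are continuous in $t$ and
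$$\langle u_{i,l+1},x_l(t)\rangle\le\gamma\qquad(0\le l<n).\tag{4.6}$$
For $n=N$, the symbol $x_N(t)$ stands for the tuple of outputs. The case $n=0$ holds because $x_0$ is constant.

Suppose the assertion holds for some $n<N$. The set $x_n(Q_i)$ is compact. Lemma 2.7 supplies a unit vector $u_{i,n+1}$, orthogonal to all previous ones, with $\langle u_{i,n+1},x_n(t)\rangle\le\gamma$ on $Q_i$.

For each $l<n$, the new component of $F_t^{i,n+1}$ contains the factor $\chi(\langle u_{i,l+1},x\rangle)$, which vanishes at $x_l(t)$. The first $n$ answers, and hence the points $x_0(t),\dots,x_n(t)$, are therefore unchanged. For each $l\le n$, the point $x_l(t)$ violates $\langle u_{i,l+1},x\rangle\ge2\gamma$, so it lies outside the zero set of $F_t^{i,n+1}$. The first $n+1$ answers are thus nonzero and continuous in $t$. It follows that $x_{n+1}(t)$ is continuous in $t$; for finite $Q$ this is automatic. The induction is complete.

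If $i\le k$, use Lemma 2.7 once more to choose $e_i$ with $\langle e_i,\cdot\rangle\le\gamma$ at all evaluation points and outputs of the runs on $F_t^{i,N}$, $t\in Q_i$. Whatever later vectors are chosen, $F_t-F_t^{i,N}$ vanishes at every evaluation point $x_l(t)$, for the following reasons.

- The coefficient $m_{e_i}$ vanishes by (4.6).
- The coefficient $a_i$ vanishes because $t_i=\chi(s_i)=0$.
- Each $a_j$ with $j>i$ contains the factor $\sin\varphi(s_i)=0$.
- Each $m_v$ in a later block contains the factor $\chi(s_i)=0$.

For $t\in Q_i$, the runs on $F_t$ and $F_t^{i,N}$ therefore coincide. This proves property 2. Property 1 is the conclusion of the induction for $i=k+1$, since $F_t^{k+1,N}=F_t$. □

### 4.3 The main theorem and its consequences

**Theorem 4.5** *Let $H$ be infinite-dimensional, $k,N\ge1$ and $0<L<\infty$. For every continuous method on $\mathcal D(\sigma,L,R)$ with $N$ evaluations and $k$ outputs, there is $F\in\mathcal D(\sigma,L,R)$ such that*
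$$\min_{j\le k}\|Fz_j\|\ge\frac{R}{(\kappa+4/L)\sqrt k}.\tag{4.7}$$
*The operator can be taken of the form (4.4), with all answers nonzero. Consequently, for every $N\ge k$,*
$$\inf_{\text{continuous methods}}\ \sup_{F\in\mathcal D(\sigma,\infty,R)}\ \min_{j\le k}\|Fz_j\|=\frac{2R}{(1-\sigma)\sqrt k},\tag{4.8}$$
*and the first $k$ Mann iterates, started at $0$ with $\beta=\kappa$, attain the infimum.*

*Proof* Apply Lemma 4.4 with $Q=[0,1]^k$, and let $z_j(t)$ be the outputs on $F_t$. Suppose that for every $t$ some output has residual less than $h$. Define the continuous functions
$$\psi_i(t)=\sum_{j=1}^k\big(h-\|F_tz_j(t)\|\big)_+\operatorname{dist}\big(z_j(t),H\setminus\Omega_i\big)\qquad(1\le i\le k+1).$$
By Lemma 4.3, their sum is positive, and $\psi_i=0$ when $t_i=1$. By Lemma 4.4, $\psi_{i+1}=0$ when $t_i=0$.

Lemma 2.6 gives a parameter at which all $\psi_i$ are positive. Each of the $k+1$ disjoint chambers then contains one of the $k$ outputs, which is impossible. This proves (4.7).

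A continuous method on $\mathcal D(\sigma,\infty,R)$ restricts to one on each $\mathcal D(\sigma,L,R)$. Letting $L\to\infty$ gives the lower bound in (4.8). Theorem 4.1 and Remark 3.5 give the upper bound. □

For $\sigma=0$, the mappings $T=I-F$ in (4.7) are quasi-nonexpansive and $(1+L)$-Lipschitz, with $L>0$ as small as we wish. An arbitrarily small departure from nonexpansiveness thus replaces Halpern's rate by a positive lower bound independent of $N$.

We next allow branching. A *method with $b$ decisions* is a binary tree of depth at most $b$. At each node it makes a fixed finite number of evaluations. It then chooses a child by any deterministic or random rule, or, at a leaf, returns one point. Every evaluation point and returned point is a function of the answers obtained along the path. We require these functions to be defined and continuous on all tuples of nonzero vectors. If an answer is zero, the method returns the point where it was obtained.

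**Corollary 4.6** *Let $H$ be infinite-dimensional. On $\mathcal D(\sigma,\infty,R)$, the optimal worst-case expected residual of a method with $b$ decisions is $2^{-b/2}R/\kappa$. It is attained deterministically with $b$ comparisons of real numbers, and in expectation with $b$ fair coin tosses. Hence, for $0<\varepsilon\le R/\kappa$, the least number of decisions that guarantees residual at most $\varepsilon$ is*
$$\Big\lceil2\log_2\frac{2R}{(1-\sigma)\varepsilon}\Big\rceil.$$

*Proof* Following all paths of the tree gives a continuous method with at most $2^b$ outputs. By Theorem 4.5, for each $L$ there is an operator on which no answer is zero and every leaf has residual at least $2^{-b/2}R/(\kappa+4/L)$. Let $L\to\infty$.

Conversely, compute $2^b$ Mann iterates and their residuals. Compare the least residual in the first half of the list with the least in the second half, keep the better half, and repeat. This finds the best iterate with $b$ comparisons. Alternatively, choose an iterate uniformly at random and use $\sum_j\kappa^2\|Fz_j\|^2\le R^2$. □

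In Theorem 4.5 the operator depends on $N$. The next result excludes rates even when their constants may depend on the operator.

**Theorem 4.7** *Let $H$ be infinite-dimensional and $0<L<\infty$. Consider a continuous iteration on $\mathcal D(\sigma,L,R)$, positive numbers $\varepsilon_n\to0$, and an infinite set $J\subset\mathbb N$. There is $F\in\mathcal D(\sigma,L,R)$ such that $\|Fx_n\|\ge\varepsilon_n$ for infinitely many $n\in J$.*

*Proof* Put $L_i=2^{-i-1}L$ and $R_i=2^{-i}R$ for $i\ge1$. We construct increasing indices $N_i\in J$, mutually orthogonal finite-dimensional subspaces $E_i$, and operators $W_i,G_i:H\to E_i$. With $F^{(i)}=G_1+\dots+G_i$, they will have the following properties.

1. $W_i\in\mathcal D(\sigma,L_i,R_i)$, and $W_ix$ depends only on $P_{E_i}x$.
2. $G_ix$ is a multiple of $W_ix$ by a number in $[0,1]$. The operator $G_i$ is $2L_i$-Lipschitz and depends only on the projection onto $E_1+\dots+E_i$.
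3. The zeros of $F^{(i)}$ are the common zeros of $W_1,\dots,W_i$.
4. In the run on $F^{(i)}$, the answers at $x_0,\dots,x_{N_i}$ are nonzero, and the last has norm at least $\varepsilon_{N_i}$.
5. For $i\ge2$, $G_i$ vanishes at the points $x_0,\dots,x_{N_{i-1}}$ of the run on $F^{(i-1)}$.

Start with $F^{(0)}=0$, and suppose $F^{(i-1)}$ has been constructed. Let $c>0$ be the least norm of its answers at $x_0,\dots,x_{N_{i-1}}$; for $i=1$ take $c=1$. Set
$$\xi(x)=\min\big\{1,\big(2-2\|F^{(i-1)}x\|/c\big)_+\big\},\qquad\rho=\frac{cL_i}{2L}\le\frac c2.$$
Let $P$ be the orthogonal projection onto $H'=(E_1+\dots+E_{i-1})^\perp$, and let $\Pi$ be the projection onto $B_\rho$. For $W$ in the class $\mathcal D(\sigma,L_i,R_i)$ of the space $H'$, define
$$F_Wx=F^{(i-1)}x+\xi(x)\,\Pi W(Px).\tag{4.9}$$

We check that $F_W\in\mathcal D(\sigma,L,R)$. The function $\xi$ is $(2L/c)$-Lipschitz, so the added term is $2L_i$-Lipschitz, and $\sum_j2L_j=L$. The two terms of (4.9) are orthogonal, and $\xi=1$ wherever $\|F^{(i-1)}x\|\le c/2$. Thus $F_Wx=0$ exactly when $F^{(i-1)}x=0$ and $W(Px)=0$. The same two facts give demiclosedness. Inequality (2.1) is preserved by multiplication by numbers in $[0,1]$ and by orthogonal sums. Finally, adding zeros taken in the mutually orthogonal subspaces gives a zero in $B_R$.

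Running the given iteration on $F_W$ now defines a method for $W$. It evaluates $W$ at $Px_0,\dots,Px_{N-1}$ and returns $Px_N$. This method is continuous, because a nonzero value $W(Px)$ makes $F_Wx$ nonzero.

Put $h_i=R_i/(\kappa+4/L_i)$. Choose a positive $N=N_i\in J$, larger than all previous indices, with $\varepsilon_N\le\min\{\rho,h_i\}$. Theorem 4.5 with $k=1$ provides $W$ of the form (4.4), with nonzero answers and $\|W(Px_N)\|\ge h_i$. Either $\|F^{(i-1)}x_N\|>c/2$ or $\xi(x_N)=1$. In both cases
$$\|F_Wx_N\|\ge\min\{\rho,h_i\}\ge\varepsilon_N.$$
Let $E_i$ be the span of the system defining $W$, let $W_i=WP$, and let $G_i$ be the last term of (4.9). Properties 1–4 hold, and property 5 follows from the definition of $\xi$.

Since $\|G_ix\|\le L_i(\|x\|+R)$, the series $F=\sum_iG_i$ converges. Its sum is $L$-Lipschitz. By orthogonality, its zeros are the common zeros of all $W_i$, and it satisfies (2.1). If $p_i\in E_i\cap B_{R_i}$ is a zero of $W_i$, then $\sum_ip_i\in B_R$ is a zero of $F$. Each $G_i$ is weakly sequentially continuous and $\|G_ix\|\le\|Fx\|$, so $F$ is demiclosed at zero.

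By property 5, the runs on $F$ and $F^{(i)}$ have the same points and answers through index $N_i$. Property 4 completes the proof. □

Dropping continuity permits a rate, but it does not remove the instability behind Theorem 4.5.

**Theorem 4.8** *Let $H$ be infinite-dimensional, $k\ge1$ and $0<L<\infty$, and let $h$ be given by (4.2). Suppose a method with $N$ evaluations and one output, not necessarily continuous, has residual at most $h/2$ throughout $\mathcal D(\sigma,L,R)$. For every $\delta>0$, this class contains $k+1$ operators at pairwise uniform distance at most $\delta$ whose outputs are pairwise at least $h/L$ apart.*

*Proof* Apply Lemma 4.4 to a regular grid $Q$ of the cube with mesh at most $\delta/h$. For $t\in Q$, let $\psi_i(t)=1$ if the output on $F_t$ lies in $\Omega_i$, and let $\psi_i(t)=0$ otherwise. Extend these functions multilinearly to each grid cell.

By Lemmas 4.3 and 4.4, the hypotheses of Lemma 2.6 hold. Hence one cell has $k+1$ vertices whose outputs lie in different chambers. By Lemma 4.3, the corresponding operators are $\delta$-close.

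The segment between two of these outputs contains a point lying in no chamber. At that point every $F_t$ has norm at least $h$. By Lipschitz continuity, each endpoint is at least $h/(2L)$ away from it. □

### 4.4 Finite dimensions and pseudomonotone operators

**Theorem 4.9** *Let $0<L<\infty$, and consider everywhere continuous methods with $N$ evaluations and one output.*

1. *If $\dim H=\infty$, every such method on $\mathcal P(L,R)$ has worst-case residual at least $LR/2$.*
2. *If $H=\mathbb R^d$, the optimal worst-case residual $\mathcal E_N$ of such methods on $\mathcal D(\sigma,L,R)$ satisfies*
$$\frac{\min\{L,1/\kappa\}\,R}{2(N+1)^{1/d}}\le\mathcal E_N\le\frac{3(L+2/\kappa)R}{N^{1/d}}.$$

*Proof* Run the method on $F=0$. There is $p\in B_R$ at distance at least $r$ from its $N$ evaluation points and its output, where $r$ is as follows. In case 1, take $r=R$ and choose $p$ of norm $R$ orthogonal to these points. In case 2, take $r=R(N+1)^{-1/d}$. By volume, $N+1$ balls of smaller radius cannot cover $B_R$, and compactness then gives $p$.

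Put $\ell=L$ in case 1 and $\ell=\min\{L,1/\kappa\}$ in case 2. For $t\in[0,1]$, define
$$\zeta_t(s)=\ell\min\big\{s,\max\{r-s,tr/2\}\big\},\qquad V_tx=\zeta_t(\|x-p\|)\frac{x-p}{\|x-p\|},\qquad V_tp=0.$$
The function $\zeta_t$ is $\ell$-Lipschitz, and $0\le\zeta_t(s)\le\ell s$ for $s\ge0$. Hence $V_t$ is $\ell$-Lipschitz.

For $t>0$ and $x\ne p$, the vector $V_tx$ is a positive multiple of $x-p$. So $V_t$ is pseudomonotone and has the unique zero $p$. In case 2 it also satisfies (2.1), since $\kappa\ell\le1$. Thus $V_t$ belongs to the relevant class for $t>0$. For $t=0$ it gives the same answers as the zero operator.

The output $z(t)$ is therefore continuous on $[0,1]$, and $\|z(0)-p\|\ge r$. If $\|z(1)-p\|\ge r/2$, the residual at $t=1$ equals $\ell r/2$. Otherwise $\|z(t)-p\|=r/2$ for some $t>0$, and the residual there equals $\ell r/2$. This proves both lower bounds.

For the upper bound, put $r=3RN^{-1/d}$. The ball $B_R$ has an $r$-net $\{x_n\}$ with at most $N$ points. Indeed, the origin suffices if $r\ge R$, and otherwise a maximal $r$-separated set has at most $(1+2R/r)^d\le N$ points. Evaluate $g_n=Fx_n$, and set
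$$\Psi(y)=\max_n\big(\kappa\|g_n\|^2-\langle g_n,x_n-y\rangle\big).$$
Return the minimizer $z$ of $\Psi(y)+2r^2\|y\|^2/(\kappa R^2)$ over $B_R$. The minimizer is unique, so by compactness it depends continuously on the answers.

At a zero $p\in B_R$ we have $\Psi(p)\le0$. Hence $\Psi(z)\le2r^2/\kappa$. For a net point within distance $r$ of $z$, this gives $\kappa\|g_n\|^2-r\|g_n\|\le2r^2/\kappa$, so $\|g_n\|\le2r/\kappa$. Therefore $\|Fz\|\le(L+2/\kappa)r$. □

Theorem 4.5 shows that normalization cannot restore a rate for demicontractive mappings. For pseudomonotone operators it can.

**Theorem 4.10** *Under Assumption 3.3, the output of Algorithm 3.4 satisfies*
$$\operatorname{res}(z)^2\le\frac{14R}{m}\Big(8R+\frac{\|Ap\|}{L_A}\Big).$$
*In particular, for $N=m^6$, a continuous method with $N$ evaluations and one output achieves $\|Az\|\le22LR\,N^{-1/12}$ on $\mathcal P(L,R)$, in every real Hilbert space.*

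*Proof* An early stop returns a solution, so assume there is none. Write $\nu(v)=Av/\|Av\|$. We first show that, for $q\in H$ and $Av\neq0$,
$$\langle Aq,v-q\rangle\le\big(\|Aq\|+L_A\|v-q\|\big)\,\langle\nu(v),v-q\rangle_+.\tag{4.10}$$
Let $\rho=\langle\nu(v),v-q\rangle_+$ and $q_s=q+s\nu(v)$. For $s>\rho$ we have $\langle Av,v-q_s\rangle<0$, so pseudomonotonicity gives $\langle Aq_s,v-q_s\rangle<0$. Letting $s\downarrow\rho$ yields $\langle Aq_\rho,v-q_\rho\rangle\le0$. Thus
$$\langle Aq,v-q\rangle\le\langle Aq-Aq_\rho,v-q_\rho\rangle+\rho\|Aq\|.$$
Since $\|v-q_\rho\|\le\|v-q\|$, this proves (4.10).

In the $j$-th inner loop, nonexpansiveness of $P_C$ gives, for $q\in C$,
$$2\tau\sum_{i<K}\langle\nu(v_i),v_i-q\rangle\le\|x_j-q\|^2-\|v_K-q\|^2+K\tau^2.\tag{4.11}$$
For $q=p$, every summand is nonnegative by pseudomonotonicity. With $d_j=\|v_K-x_j\|$, the midpoint identity gives
$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2-\tfrac14d_j^2+\tfrac12K\tau^2.$$
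As $MK\tau^2=R^2$, we obtain $\|x_j-p\|^2\le\frac32R^2$ and $\sum_jd_j^2\le6R^2$. Hence
$$\frac1M\sum_{j<M}d_j\le\frac{\sqrt6\,R}{m^2}.\tag{4.12}$$
Also $\|v_i-p\|^2\le\|x_j-p\|^2+i\tau^2$, so all the points lie within distance $2R$ of $p$.

Now take $q=Sz$. Then $\|q-p\|\le3R$ and $\|v_i-q\|\le5R$. At $v=v_i$, the first factor on the right of (4.10) is therefore at most $B:=\|Ap\|+8L_AR$. Since $K\tau=R/m$, (4.11) shows that the $j$-th loop contains an index $i$ with
$$\langle\nu(v_i),v_i-q\rangle\le5md_j+\tau/2.$$
Moreover $\|v_i-x_j\|\le R/m$. By (4.10),
$$\langle Aq,x_j-q\rangle\le B\big(5md_j+\tau/2+R/m\big).$$
Averaging over $j$ and using (2.2) and (4.12), we get
$$L_A\operatorname{res}(z)^2\le\langle Aq,z-q\rangle\le\Big(5\sqrt6+\frac32\Big)\frac{BR}m\le\frac{14BR}m.$$

For the last assertion, take $C=H$, $x_0=0$ and $L_A=L$. Then $Ap=0$ and $\|Az\|=2L\operatorname{res}(z)\le22LR/\sqrt m$. □

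## 5 Illustrations

Table 1 collects the bounds for equations in an infinite-dimensional space, with Lipschitz constant $L$, $N$ evaluations and one output. It shows that the two notions of continuity distinguish all three classes of operators.

**Table 1** Optimal worst-case residual with one output

| Operator | Everywhere continuous methods | Continuous methods |
|---|---|---|
| Monotone | tends to zero (Theorem 4.1) | tends to zero |
| Pseudomonotone | at least $LR/2$ | $O(LR\,N^{-1/12})$ |
| $I-T$, with $T$ demicontractive | at least $R/(\kappa+4/L)$ | at least $R/(\kappa+4/L)$ |

The experiment in [21] uses $\sigma=117/169$, that is, $\kappa=2/13$. Table 2 evaluates (4.8) and Corollary 4.6 for the whole class $\mathcal D(\sigma,\infty,1)$ with this constant, again in infinite dimensions. Its entries are exact, and no finite number of additional evaluations can reduce them.

**Table 2** Requirements for residual at most $\varepsilon$

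| $\varepsilon$ | Outputs of a continuous method | Decisions, with one output |
|---|---|---|
| $10^{-1}$ | 4 225 | 13 |
| $10^{-2}$ | 422 500 | 19 |
| $10^{-3}$ | 42 250 000 | 26 |

## 6 Conclusion

For demicontractive mappings in an infinite-dimensional Hilbert space, the guarantee of a continuous method is governed by the number of points it returns. With unrestricted Lipschitz constant, $k$ Mann iterates are exactly optimal, however many evaluations a competing continuous method makes. Inertial, anchoring and viscosity terms may secure strong convergence and may help on particular problems. As long as they act continuously, they cannot give a last-iterate residual rate for this class. The monotone variational inequality in (1.1) requires no additional outputs.

Two quantitative questions remain open. We have not determined the exact constant in Theorem 4.5 for fixed finite $L$, and we do not claim that the exponent $1/12$ in Theorem 4.10 is optimal.
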